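\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\indic}[1]{\mathbb{I}\{#1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hc}{\hat c}

\begin{document}

\title{Concentration bounds for coherent CVaR estimation:\\[0.5ex]
The price of subadditivity under light and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional Value-at-Risk (CVaR) is valued for being coherent, yet the CVaR estimators known to concentrate exponentially under heavy tails are not coherent. We determine how much coherence has to be given up. We consider estimators that keep three of the four coherence axioms and whose $q$th power is subadditive, so that merging two portfolios inflates the estimated risk by a factor of at most $2^{1/q-1}$. Such estimators can concentrate exponentially if and only if the $q$th power of the positive part of the loss is light-tailed. Under a bound on the $p$th moment, $1<p\le2$, their minimax error probability decays as $n^{-(p/q-1)}$ in the sample size $n$, and we find the exact leading constant. The upper bounds use a new estimator based on soft truncation. In the fully coherent case $q=1$, empirical CVaR is asymptotically minimax among symmetric estimators, but not among all estimators: unequal sample weights divide the worst-case error probability by $(p/(p-1))^p$, and this is optimal. As an application, we show that every symmetric estimator with the other three axioms and the optimal exponential rate violates subadditivity by a nearly exponential factor, with constant probability, on suitable i.i.d.\ data.
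\end{abstract}

\section{Introduction}
\label{sec:intro}
In finance and insurance, the capital held against a portfolio is set by a risk measure. Conditional Value-at-Risk (CVaR) at level $\alpha$, the average loss over the worst $1-\alpha$ fraction of outcomes, is a standard choice. The usual argument for it is that, unlike Value-at-Risk (VaR), it is \emph{coherent} \cite{artzner}. In particular it is subadditive, so that merging two portfolios never calls for extra capital. The number that is actually reported, however, is an estimate computed from samples. The argument applies to that number only if the estimator is itself coherent.

Prashanth, Jagannathan and Kolla \cite{pjk} give exponential concentration bounds for CVaR estimation using two different estimators. For light-tailed losses they use empirical CVaR, which is coherent. For losses with only a bounded $p$th moment they use a truncation-based estimator, which is not. This raises a natural question: \emph{is the loss of coherence necessary, and if so, how much concentration can be bought with a given violation of subadditivity?}

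In this paper, we answer this question. We keep monotonicity, translation invariance and positive homogeneity, and we ask that the $q$th power of the estimator be subadditive on non-negative samples, for some $q\in(0,1]$. We call such estimators $q$-coherent; the case $q=1$ is coherence. We first show that $q$-coherent estimators can concentrate exponentially at a given loss $X$ exactly when $([X]^+)^q$ is light-tailed. Thus the boundary between the two cases of \cite{pjk} is precisely where coherence must be abandoned.

We then turn to the bounded-moment class $\E|X|^p\le u$. Let $\epsilon$ be the required accuracy, and let $N=n((1-\alpha)\epsilon)^{p/(p-1)}u^{-1/(p-1)}$. Unrestricted estimators achieve an error probability of order $e^{-cN}$. We prove that the minimax error probability of $q$-coherent estimators is asymptotic to
\[
\Big(1-\frac qp\Big)^{p/q}\left(\frac{a^a}{(1+a)^{1+a}}\right)^{p}N^{1-p/q},
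\qquad\text{where } a=\frac{p\,(1-q)}{q\,(p-1)}.
\]
For $p=2$, this is $1/(4N)$ under full coherence, and $1/(144N^3)$ when $q=1/2$, in which case a merger can at most double the estimate. The factor $(1-q/p)^{p/q}$ is lost if the estimator must treat the samples symmetrically. We also give non-asymptotic upper and lower bounds that are uniform in $q$. They show that the rate $e^{-cN}$ costs a violation of subadditivity by a factor $\exp(\Theta(N/\log N))$. As an application, we show that for symmetric estimators such violations occur with constant probability on i.i.d.\ data.

\subsection{Related Work}
Concentration of empirical CVaR is established in \cite{brown} for bounded losses and in \cite{pjk} for light-tailed losses. Under heavy tails, empirical CVaR is known to have a polynomial error probability \cite{kagrecha,bartl}, just as the sample mean does \cite{catoni}. Exponential bounds have been obtained through truncation and through medians of blocks \cite{pjk,kagrecha,bartl,mulumudi},\footnote{An exponential upper-tail bound under a moment condition is also stated in \cite{mulumudi} for the untruncated empirical CVaR. In view of Theorem~\ref{thm:light}, it cannot hold as stated.} following work on mean estimation \cite{bubeck,devroye}. For the mean, the exact exponent is now known \cite{vanparys}. The lower bounds in these papers concern either a particular estimator or all estimators. They do not say what is achievable under axiomatic constraints.

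Coherent risk estimators are defined and characterized in \cite{aichele}, which also reports violations of subadditivity by common estimators in simulations. Their consistency for bounded losses is studied in \cite{kania}. The closest predecessor of our work is \cite{cont}, which identifies a conflict between subadditivity and qualitative robustness and proposes trimmed CVaR as a remedy; see \cite{kratschmer} for a graded notion of robustness. The superadditivity of population risk measures is studied in \cite{wang}. Trimmed CVaR satisfies a form of subadditivity in which the trimming levels add up \cite{embrechts}, and our proof of Proposition~\ref{prop:coherent} uses a similar splitting of the trimming level. The condition that a $q$th power be subadditive is borrowed from the theory of quasi-norms \cite{kalton}. Constant-factor improvements on Chebyshev's inequality through external randomization appear in \cite{huber,ramdas}; our gain from unequal weights is a deterministic relative of these. To our knowledge, no quantitative trade-off between subadditivity and concentration was previously known, and neither was the minimax error probability of coherent estimators.

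Section~\ref{sec:prelim} introduces the classes of estimators. Section~\ref{sec:light} defines our estimator and characterizes exponential concentration. Section~\ref{sec:heavy} treats the bounded-moment case and the application. All proofs are collected in Section~\ref{sec:proofs}, and we close with some remarks in Section~\ref{sec:conclusions}.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $\alpha\in[1/2,1)$, $\beta=1-\alpha$ and $[x]^+=\max(x,0)$. For an integrable r.v.\ $X$, VaR and CVaR are given by
\[
v_\alpha=\inf\{t:\prob{X\le t}\ge\alpha\},\qquad
c_\alpha=\min_{t\in\R}\Big\{t+\frac1\beta\,\E[X-t]^+\Big\},
\]
and the minimum is attained at $t=v_\alpha$ \cite{rockafellar}. Let $g:\R\to[0,1]$ equal $0$ below $v_\alpha$ and $1$ above $v_\alpha$, with $g(v_\alpha)$ chosen so that $\E g(X)=\beta$. Then $\E[g(X)X]=\beta c_\alpha$. We make no continuity assumption on the distribution of $X$.

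An estimator is a map $T:\R^n\to\R$. Inside a probability, it is evaluated at i.i.d.\ copies $X_1,\dots,X_n$ of $X$. It is \emph{symmetric} if it is invariant under permutations of the samples. Operations on vectors act coordinatewise, $e_i$ is the $i$th unit vector, $\one_S=\sum_{i\in S}e_i$, and $\one$ is the all-ones vector. For $q\in(0,1]$, consider the following conditions.
\\[1ex]
\textbf{(A1)} $T(x)\le T(y)$ if $x\le y$, and $T(\lambda x+t\one)=\lambda T(x)+t$ for all $\lambda\ge0$ and $t\in\R$.
\\[0.5ex]
\textbf{(A2)} $T(x+y)^q\le T(x)^q+T(y)^q$ for all $x,y\ge0$.
\\[0.5ex]
\textbf{(A3)} $T(x+y)\le 2^{1/q-1}\,(T(x)+T(y))$ for all $x,y\ge0$.
\\[1ex]
Under (A1), $\min_ix_i\le T(x)\le\max_ix_i$, and $T$ is $1$-Lipschitz in the maximum norm.

\begin{definition}
An estimator is \emph{$q$-coherent} if it satisfies (A1) and (A2).
\end{definition}

By translation invariance, a $1$-coherent estimator is subadditive on all of $\R^n$, so it is coherent in the sense of \cite{aichele}. By convexity of $t\mapsto t^{1/q}$, (A2) implies (A3). Our estimator satisfies (A2), while our non-asymptotic lower bound needs only (A3). Hence the rates do not depend on which of the two relaxations is adopted.

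\section{Coherent CVaR estimation: Light-tailed and Weibull-tailed cases}
\label{sec:light}
In this section, we construct a $q$-coherent estimator and identify the distributions for which such estimators can concentrate exponentially.

\subsection{CVaR estimation}
Fix $q\in(0,1]$, a level $\mu\in(0,1/4]$, and positive weights $\pi_1,\dots,\pi_n$ that sum to one. Unless stated otherwise, $\pi_i=1/n$. For $B>0$ and $y\ge0$, define the soft truncation
\[
\psi_B(y)=\min\{y,\;B^{1-q}y^q\}.
\]
It leaves values below $B$ unchanged and compresses larger values. A fixed truncation level would destroy homogeneity, so we let the samples choose it. For $y\in[0,\infty)^n$ and $x\in\R^n$, set
\begin{equation}
\label{eq:estimator}
R(y)=\sup_{B>0}\Big\{\sum_{i=1}^n\pi_i\psi_B(y_i)-\mu B\Big\},\qquad
\hc(x)=\inf_{t\in\R}\Big\{t+\frac1\beta R\big([x-t\one]^+\big)\Big\}.
\end{equation}
For $q=1$ and equal weights, $\hc$ is the CVaR of the empirical distribution. This agrees with the light-tailed estimator of \cite{pjk} when $n\beta$ is an integer and there are no ties. Formally setting $q=0$ gives a trimmed CVaR, namely the average of the empirical quantiles between the levels $\alpha-\mu$ and $1-\mu$.

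\begin{proposition}
\label{prop:coherent}
The estimator $\hc$ is $q$-coherent. The infimum in \eqref{eq:estimator} is attained at one of $x_1,\dots,x_n$.
\end{proposition}

\subsection{Concentration bounds}
A non-negative r.v.\ $Y$ is \emph{light-tailed} if $\E e^{\lambda Y}<\infty$ for some $\lambda>0$.

\begin{theorem}[\textbf{\textit{Exponential concentration: A characterization}}]
\label{thm:light}
Let $X$ be integrable and $q\in(0,1]$. Then (i)--(iii) below are equivalent.
\begin{itemize}
\item[(i)] The r.v.\ $([X]^+)^q$ is light-tailed.
\item[(ii)] For every $\epsilon>0$, there exist $\mu,c>0$ such that $\prob{|\hc-c_\alpha|>\epsilon}\le5e^{-cn}$ for all $n$.
\item[(iii)] There exist $q$-coherent estimators $T_n$ and constants $z,C,c>0$ such that $\prob{T_n>z}\le Ce^{-cn}$ for all $n$.
\end{itemize}
\end{theorem}

\begin{remark}
The estimators in (iii) may be designed with full knowledge of the distribution of $X$. Even so, coherent estimators cannot concentrate exponentially unless the right tail of $X$ is light. For a Weibull loss with shape parameter $k\le1$, exponential concentration is possible exactly when $q\le k$. For lognormal and Pareto losses, it is impossible for every fixed $q$.
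\end{remark}

\section{Coherent CVaR estimation: Bounded-moment case}
\label{sec:heavy}
We now fix $p\in(1,2]$ and $u>0$, write $p'=p/(p-1)$, and consider losses that satisfy the following assumption.
\\[1ex]
\textbf{(C)} $\E|X|^p\le u$.
\\[1ex]
For an accuracy $\epsilon>0$, define
\[
\delta(T)=\sup_{X\text{ satisfying (C)}}\prob{|T-c_\alpha|>\epsilon},\qquad
\tau=\epsilon\Big(\frac\beta u\Big)^{1/p},\qquad
N=n\beta\tau^{p'}=\frac{n(\beta\epsilon)^{p'}}{u^{1/(p-1)}}.
\]
The largest CVaR allowed by (C) is $(u/\beta)^{1/p}$, so $\tau$ is a relative accuracy. Up to a constant, $N$ is the exponent in the heavy-tailed bound of \cite{pjk}. In this section, $c$ and $C$ denote positive constants that depend on $p$ only.

\subsection{Concentration bounds}

\begin{theorem}[\textbf{\textit{CVaR concentration: Upper bound}}]
\label{thm:upper}
Assume (C), and let $q\in(0,1]$ and $0<\mu\le\beta/2$. Then
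\[
\prob{|\hc-c_\alpha|>\frac{60p'\,u^{1/p}\mu^{1/p'}}{\beta}}
\le\Big(\frac{10p'}{n\mu}\Big)^{p/q-1}+5\exp\Big(-\frac{n\mu}{640p'^2}\Big).
\]
In particular, if $\tau\le1$, the choice $\mu=\beta\,(\tau/(60p'))^{p'}$ gives
$\delta(\hc)\le(cN)^{1-p/q}+5e^{-cN}$.
\end{theorem}

\begin{theorem}[\textbf{\textit{CVaR concentration: Lower bound}}]
\label{thm:lower}
Let $q\in(0,1]$, $\tau\le1/2$ and $N\ge1$. Every estimator $T$ that satisfies (A1) and (A3) has
\[
\delta(T)\ge\max\big\{(CN)^{1-p/q},\;e^{-CN}\big\}.
\]
\end{theorem}

The term $e^{-CN}$ is the standard limit for heavy-tailed estimation (cf.\ \cite{devroye}). The polynomial term is the price of subadditivity.

\begin{remark}
\label{rem:K}
Suppose that a merger of two portfolios may inflate the estimate by a factor of at most $K=2^{1/q-1}$. For $\tau\le1/2$ and $N\ge C$, the two theorems show that the best error probability $\delta^*$ under (A1) satisfies
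\[
\log(1/\delta^*)\asymp\min\big\{N,\;(p-1+p\log_2K)\log N\big\},
\]
uniformly in $K\ge1$. For fixed $K$, doubling $K$ gains a factor of order $N^{-p}$. The rate $e^{-cN}$ is reached once $\log K$ is of order $N/\log N$, and not before.
\end{remark}

For fixed $q$, we can determine the leading constant as well. Let
\[
a=p'\Big(\frac1q-1\Big),\qquad
\Lambda=\sup_{0<\theta<1}(1-\theta)\theta^a=\frac{a^a}{(1+a)^{1+a}},
\]
with the convention $0^0=1$.

\begin{theorem}[\textbf{\textit{Exact minimax error probability}}]
\label{thm:exact}
Fix $p\in(1,2]$ and $q\in(0,1]$, and let $n,\alpha,\epsilon,u$ vary so that $N\to\infty$ and $\tau\to0$. Then
\begin{align*}
\inf\{\delta(T):T\text{ is $q$-coherent and symmetric}\}&=(1+o(1))\,\Lambda^pN^{1-p/q},\\
\inf\{\delta(T):T\text{ is $q$-coherent}\}&=(1+o(1))\,\Big(1-\frac qp\Big)^{p/q}\Lambda^pN^{1-p/q}.
\end{align*}
Both infima are approached by $\hc$ with a suitable $\mu$. The first uses equal weights, and the second uses $\pi_i\propto(i+\eta n)^{-q/p}$ with $\eta>0$ small.
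\end{theorem}

\begin{remark}
For $q=1$, the theorem shows that empirical CVaR has worst-case error probability asymptotic to $u/(n^{p-1}\beta^p\epsilon^p)$, and that no symmetric coherent estimator does better. Although the samples are i.i.d., a weighted empirical CVaR improves on this by the factor $p'^{\,p}$, which is $4$ when $p=2$. The reason is that with equal weights, one outlier of a single critical size causes an error wherever it lands. With unequal weights the critical size depends on the index, and no distribution is extremal for all these sizes at once. The gain concerns the worst case over (C), and need not occur at a given distribution.
\end{remark}

\begin{remark}
The lower bounds are proved with two-point distributions, but they also hold over the continuous, strictly increasing CDFs considered in \cite{pjk}. Indeed, if $X$ satisfies (C) and $G$ is an independent standard Gaussian, then $(1-1/j)X+G/j^2$ has such a CDF and satisfies (C) strictly for large $j$. Since $T$ is continuous and the CVaRs converge, Fatou's lemma shows that the restriction leaves $\delta(T)$ unchanged.
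\end{remark}

\subsection{Application: Merging portfolios}
Conditions (A2) and (A3) concern all pairs of sample vectors. One might hope that an accurate estimator violates them only on samples that are never observed. The next result rules this out for symmetric estimators.

\begin{theorem}[\textbf{\textit{Probability of a subadditivity violation}}]
\label{thm:merge}
Let $\tau\le1/4$ and $N\ge8$. Let $T$ be symmetric and satisfy (A1), with $\delta(T)\le1/4$. Then there is a pair $(X,Y)$ of $\{0,1\}$-valued losses with the following property. If $\mathbf X,\mathbf Y\in\R^n$ are formed from $n$ i.i.d.\ copies of $(X,Y)$, then with probability at least $10^{-3}$,
\[
T(\mathbf X+\mathbf Y)>0\quad\text{and}\quad
T(\mathbf X+\mathbf Y)\ge\tfrac12\,\delta(T)^{-c/\log N}\,\big(T(\mathbf X)+T(\mathbf Y)\big).
\]
\end{theorem}

Thus, if $\delta(T)$ is exponentially small in $N$, a merger inflates the estimate by a factor $\exp(\Omega(N/\log N))$ with constant probability. By Remark~\ref{rem:K}, the order of this exponent cannot be improved.

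\section{Proofs}
\label{sec:proofs}
We use the notation
\[
\gamma=\frac1q-1,\qquad w=q\Big(\frac{1-q}{\mu}\Big)^{\gamma},\qquad \nu=1-\frac qp\ge\frac1{p'},
\]
with $w=1$ when $q=1$. In the proofs of Theorems~\ref{thm:upper}--\ref{thm:merge} we take $u=1$. By homogeneity this loses no generality, and it gives $\beta\epsilon=(N/n)^{1/p'}$. We often use the bound $\sum_{1\le j\le x}j^{\nu-1}\le x^\nu/\nu$.

\subsection{Proof of Proposition~\ref{prop:coherent}}
The map $(y,B)\mapsto\psi_B(y)$ is the minimum of two concave, positively homogeneous functions, so it is jointly superadditive. It follows that $R$ is monotone, positively homogeneous and superadditive, and hence concave. Also, $0\le R(y)\le\sum_i\pi_iy_i$. For fixed $B$, the function $\psi_B$ is non-decreasing and concave with $\psi_B(0)=0$, so it is subadditive.

We begin with deterministic bounds on $\hc$, which are used in all the upper bounds.

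\begin{lemma}
\label{lem:det}
Let $x\in\R^n$.
\begin{itemize}
\item[(a)] Suppose that $\sum_{i:x_i\ge t_0}\pi_i\ge3/4$. Then the infimum in \eqref{eq:estimator} may be restricted to $t\ge t_0$. Further, for all $B>0$ and all $\xi\in[0,1]^n$ with $\sum_i\pi_i\xi_i\le\beta$,
\[
\beta(\hc(x)-t_0)\ge\sum_i\pi_i\xi_i\,\psi_B([x_i-t_0]^+)-\mu B.
\]
\item[(b)] For all $t\in\R$ and $H>0$,
\[
\beta(\hc(x)-t)\le\sum_i\pi_i\min\{[x_i-t]^+,H\}+w\Big(\sum_i\pi_i\big([x_i-t-H]^+\big)^q\Big)^{1/q}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $S=\{i:x_i\ge t_0\}$. Taking $B=1$ gives $R(\one_S)\ge3/4-\mu\ge\beta$. For $r\ge0$, we have
\[
[x-(t_0-r)\one]^+\ge[x-t_0\one]^++r\one_S .
\]
By superadditivity of $R$, the objective in \eqref{eq:estimator} is therefore no smaller at $t_0-r$ than at $t_0$.

Now let $t=t_0+r$ with $r\ge0$. Since $[x_i-t_0]^+\le[x_i-t]^++r$ and $\psi_B(r)\le r$, subadditivity and non-negativity of $\psi_B$ give
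\[
\psi_B([x_i-t]^+)\ge\xi_i\big(\psi_B([x_i-t_0]^+)-r\big).
\]
Summing with the weights $\pi_i$, we get $\beta r+R([x-t\one]^+)\ge\sum_i\pi_i\xi_i\psi_B([x_i-t_0]^+)-\mu B$. Take the infimum over $r$.

(b) Write $[x_i-t]^+=\min\{[x_i-t]^+,H\}+[x_i-t-H]^+$. The claim follows from $\psi_B(y+z)\le y+B^{1-q}z^q$ and the identity $\sup_{B>0}\{B^{1-q}\Sigma-\mu B\}=w\Sigma^{1/q}$, valid for $\Sigma\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coherent}]
By Lemma~\ref{lem:det}(a), we may take $t\ge\min_ix_i$ in \eqref{eq:estimator}. For $t\ge\max_ix_i$ the objective equals $t$. Between consecutive sample values it is concave, since $R$ is concave and $[x-t\one]^+$ is affine in $t$ there. So the infimum is attained at a sample value. Condition (A1) is immediate from \eqref{eq:estimator} and the properties of $R$.

To verify (A2), fix $\lambda\in(0,1)$. For $B>0$, put $B'=\lambda^{1/q}B$. Then $\psi_B\le\lambda^{-\gamma}\psi_{B'}$ and $\lambda B=\lambda^{-\gamma}B'$, so that
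\[
\sum_i\pi_i\psi_B(y_i)-\lambda\mu B\le\lambda^{-\gamma}R(y).
\]
Add the same inequality for $z$ and $1-\lambda$, and use the subadditivity of $\psi_B$. This yields
\[
R(y+z)\le\lambda^{-\gamma}R(y)+(1-\lambda)^{-\gamma}R(z).
\]
Let $x,x'\ge0$ and $t,t'\ge0$. Since $[x+x'-(t+t')\one]^+\le[x-t\one]^++[x'-t'\one]^+$, and both factors above are at least one,
\[
\hc(x+x')\le\lambda^{-\gamma}\Big(t+\frac{R([x-t\one]^+)}\beta\Big)+(1-\lambda)^{-\gamma}\Big(t'+\frac{R([x'-t'\one]^+)}\beta\Big).
\]
By Lemma~\ref{lem:det}(a) with $t_0=0$, the infimum of the right side over $t,t'\ge0$ is $\lambda^{-\gamma}\hc(x)+(1-\lambda)^{-\gamma}\hc(x')$. The infimum of this expression over $\lambda$ is $(\hc(x)^q+\hc(x')^q)^{1/q}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:light}}
\begin{proof}
\emph{(i) implies (ii).} Choose $L>0$ with $\prob{X<-L}\le1/8$, and let $Y=[X+L]^+$. Then $\E[g(X)Y]\ge\beta(c_\alpha+L)$. By monotone convergence, there are $\eta\in(0,1)$ and $B>0$ such that
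\[
(1-\eta)\,\E[g(X)\psi_B(Y)]>\beta(c_\alpha+L-\epsilon/2).
\]
Set $\mu=\min\{1/4,\beta\epsilon/(2B)\}$, and then choose $H>0$ with $\E([X-v_\alpha-H]^+)^q<(\beta\epsilon/(2w))^q$. Writing a bar for a sample mean, consider the five inequalities
\begin{gather*}
\overline{\indic{X<-L}}\le\tfrac14,\qquad
(1-\eta)\,\overline{g(X)}\le\beta,\qquad
(1-\eta)\,\overline{g(X)\psi_B(Y)}\ge\beta(c_\alpha+L-\epsilon/2),\\
\overline{\min\{[X-v_\alpha]^+,H\}}\le\E[X-v_\alpha]^++\frac{\beta\epsilon}2,\qquad
\overline{([X-v_\alpha-H]^+)^q}\le\Big(\frac{\beta\epsilon}{2w}\Big)^q.
\end{gather*}
The first three give $\hc\ge c_\alpha-\epsilon$, by Lemma~\ref{lem:det}(a) with $t_0=-L$ and $\xi_i=(1-\eta)g(X_i)$. The last two give $\hc\le c_\alpha+\epsilon$, by Lemma~\ref{lem:det}(b) with $t=v_\alpha$.

Each averaged r.v.\ is non-negative and at most a constant times $1+([X]^+)^q$, so it is light-tailed. Each inequality holds strictly when the sample mean is replaced by the expectation. By the Chernoff bound, each one fails with probability at most $e^{-cn}$, for some $c>0$.

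\emph{(ii) implies (iii).} This follows from Proposition~\ref{prop:coherent}.

\emph{(iii) implies (i).} We have $1=T_n(\one)^q\le\sum_iT_n(e_i)^q$, so $T_n(e_i)\ge n^{-1/q}$ for some $i$. Choose $L>0$ with $\prob{X\ge-L}\ge e^{-c/2}$. If $X_i>(z+L)n^{1/q}$ and all other samples are at least $-L$, then (A1) gives $T_n\ge-L+(X_i+L)T_n(e_i)>z$. By independence,
\[
\prob{([X]^+)^q>(z+L)^q\,n}\le Ce^{-cn/2}\qquad\text{for all }n,
\]
which proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
The following lemma reduces the estimation error to a bias term and the contribution of the largest samples. We state it for general weights, since it is also needed for Theorem~\ref{thm:exact}. Let $\kappa=\sup_{y\ge1}(y-y^q)/y^p\le1$.

\begin{lemma}
\label{lem:prob}
Suppose that $\E|X|^p\le1$ and $\max_i\pi_i\le\Omega/n$. Let $B>8$, let $\ell$ be an integer with $1\le\ell\le n\beta$, and put $s=(\ell/n)^{1/p'}$. Let $I$ index the $2\ell$ largest values of $|X_i|$. With probability at least $1-5\exp(-\ell/(32p'\Omega))$,
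\begin{equation}
\label{eq:sandwich}
-\mu B-\frac{\kappa B^{1-p}}{(1-8/B)^p}-18s\;\le\;\beta(\hc-c_\alpha)\;\le\;3s+w\Big(\sum_{i\in I}\pi_i|X_i|^q\Big)^{1/q}.
\end{equation}
\end{lemma}

\begin{proof}
For a function $W$ of $X$, write $\overline W=\sum_i\pi_iW(X_i)$, and let $k=n/\Omega$. Since $k\pi_i\le1$, Jensen's inequality gives $\E e^{\lambda k\overline W}\le(\E e^{\lambda W})^k$. Hence all Chernoff-type bounds apply to $\overline W$ as they would to a mean of $k$ samples.

\emph{Left inequality.} Let $Y=[X+8]^+$, $W=g(X)\psi_B(Y)$ and $\eta=s\beta^{-1/p'}\le1$. Note that $\|W\|_p\le\|Y\|_p\le9$. We use three events.
\begin{itemize}
\item By Hoeffding's inequality and $\prob{X<-8}\le1/8$, we have $\overline{\indic{X<-8}}\le1/4$, except with probability $e^{-k/32}$.
\item By the multiplicative Chernoff bound, $\overline{g(X)}\le(1+\eta)\beta$, except with probability $e^{-k\beta\eta^2/3}$. Since $p'\ge2$, we have $k\beta\eta^2\ge k\beta\eta^{p'}=\ell/\Omega$.
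\item For $x\ge0$ we have $1-e^{-x}\le x^{p-1}$, and so $e^{-x}\le1-x+x^p/p$. Thus $\E e^{-\lambda(W-\E W)/9}\le e^{\lambda^p/p}$ for $\lambda\ge0$. Hence $\overline W\ge\E W-9s$, except with probability $e^{-ks^{p'}/p'}=e^{-\ell/(p'\Omega)}$.
\end{itemize}
H\"older's inequality gives $\eta\,\E W\le9\eta\beta^{1/p'}=9s$. On the three events, Lemma~\ref{lem:det}(a) with $t_0=-8$ and $\xi_i=(1-\eta)g(X_i)$ therefore yields
\[
\beta(\hc+8)\ge(1-\eta)(\E W-9s)-\mu B\ge\E W-18s-\mu B.
\]
Next, $Y-\psi_B(Y)\le\kappa B^{1-p}Y^p\indic{Y>B}$, and $X\ge(1-8/B)Y$ whenever $Y>B$. Hence
\[
\E W\ge\beta(c_\alpha+8)-\kappa B^{1-p}(1-8/B)^{-p},
\]
and the left inequality follows.

\emph{Right inequality.} Since $\prob{X\le v_\alpha}\ge1/2$ and $\E|X|\le1$, we have $v_\alpha\ge-2$. Let $H=(n/\ell)^{1/p}\ge1$, so that $s=H^{1-p}$, and let $V=\min\{[X-v_\alpha]^+,H+2\}$. Then $0\le V\le3H$ and $\|V\|_p\le3$, so $\E V^2\le9H^{2-p}$. We use two more events.
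\begin{itemize}
\item By Bernstein's inequality, $\overline V\le\E V+3s$, except with probability
\[
\exp\Big(-\frac{9ks^2}{18H^{2-p}+6Hs}\Big)=e^{-3\ell/(8\Omega)}.
\]
\item The number of $i$ with $|X_i|>H$ is binomial with mean at most $\ell$. It is at most $2\ell$, except with probability $e^{-\ell/3}$.
\end{itemize}
Apply Lemma~\ref{lem:det}(b) with $t=v_\alpha$ and level $H+2$. Since $\E V\le\beta(c_\alpha-v_\alpha)$ and $[X-v_\alpha-H-2]^+\le|X|\indic{|X|>H}$, we obtain the right inequality. Each of the five exceptional probabilities is at most $\exp(-\ell/(32p'\Omega))$.
\end{proof}

We also need a standard estimate for the order statistics $Z_1\ge\dots\ge Z_n$ of $|X_1|,\dots,|X_n|$. Markov's inequality and a union bound give $\prob{Z_j>z}\le\binom njz^{-pj}\le(en/(jz^p))^j$. Hence, for any $\Gamma\ge1$, with probability at least $1-\Gamma^{1-p/q}$,
\begin{equation}
\label{eq:order}
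Z_j^q\le(2en)^{q/p}\,j^{\nu-1}\,\Gamma^{\nu/j}\qquad\text{for all }j.
\end{equation}
Indeed, the $j$th inequality fails with probability at most $2^{-j}\Gamma^{1-p/q}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $n\mu\ge10p'$, since the bound is trivial otherwise. Apply Lemma~\ref{lem:prob} with $\Omega=1$, $B=16\mu^{-1/p}$ and $\ell=\lfloor n\mu/(10p')\rfloor\ge n\mu/(20p')$. Then $s\le\mu^{1/p'}$, and the left side of \eqref{eq:sandwich} is at least $-(16+4+18)\mu^{1/p'}$.

For the right side, let $J=2\ell$, so that $n\mu/(10p')\le J\le n\mu/(5p')$, and apply \eqref{eq:order} with $\Gamma=J$. We have $J^{\nu/j}\le J^{\nu/2}$ for $2\le j\le\sqrt J$, and $J^{\nu/j}\le J^{1/\sqrt J}<3$ for $j>\sqrt J$. Therefore
\[
\sum_{j=1}^Jj^{\nu-1}J^{\nu/j}\le J^\nu+\frac{J^\nu}\nu+\frac{3J^\nu}\nu\le5p'J^\nu,
\]
and so
\[
\frac1n\sum_{j=1}^JZ_j^q\le\frac{5p'J}{n}\Big(\frac{2en}J\Big)^{q/p}\le\mu\Big(\frac{20ep'}\mu\Big)^{q/p}.
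\]
Since $w\le\mu^{1-1/q}$, the right side of \eqref{eq:sandwich} is at most $(3+20ep')\mu^{1/p'}\le60p'\mu^{1/p'}$. The total exceptional probability is at most $J^{1-p/q}+5e^{-\ell/(32p')}$, which gives the first claim. The second follows by substitution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:prooflower}
The idea is that an accurate estimator must almost ignore one very large sample, but must respond to about $N$ moderately large samples. Subadditivity limits how different these two responses can be.

Let $T$ satisfy (A1), with $\delta(T)<1$, $\tau<1$ and $N\ge1$. Put $h=(n/N)^{1/p}\ge1$, so that $\beta\epsilon=h^{1-p}$. For $M\ge1$, let $P_M$ be the distribution with mass $M^{-p}$ at $M$ and the remaining mass at $0$. It satisfies (C). Its CVaR is at most $M^{1-p}/\beta=\epsilon(h/M)^{p-1}$, with equality if $M^{-p}\le\beta$. Relabel the coordinates so that $T(e_1)\ge\dots\ge T(e_n)$.

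\emph{One large sample.} Let $\eta\in(0,1]$, $d>-\log(1-\delta(T))$ and $j_*=d\,\eta^{-p'}n/N$. For $j_*\le j\le n$, take $M=(j/d)^{1/p}\ge\eta^{-1/(p-1)}h$. The CVaR of $P_M$ is then at most $\eta\epsilon$. With probability at least $1-e^{-d}>\delta(T)$, one of the first $j$ samples equals $M$, and then $T\ge M\,T(e_j)$. Hence
\begin{equation}
\label{eq:one}
T(e_j)\le(1+\eta)\,\epsilon\,(d/j)^{1/p}\qquad\text{for } j_*\le j\le n.
\end{equation}

\emph{Many moderate samples.} Let $\theta\in[\tau,1)$, and now take $M=\theta^{1/(p-1)}h$. Then $M^{-p}=\theta^{-p'}N/n\le\beta$, so the CVaR of $P_M$ is $\epsilon/\theta$. Under $P_M$, the set $S=\{i:X_i=M\}$ satisfies
\begin{equation}
\label{eq:many}
\prob{M\,T(\one_S)\ge\epsilon(1-\theta)/\theta}\ge1-\delta(T).
\end{equation}

\begin{lemma}
\label{lem:lower}
In the setting above, suppose that $T(\one_S)^q\le A\sum_{j\in S}T(e_j)^q$ for all sets $S$, and that $\rho:=d\,(1+(\eta\theta)^{-p'})<1$. Then
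\[
d\ge\Big(\frac{\nu(1-\rho)}A\Big)^{p/q}\Big(\frac{(1-\theta)\theta^a}{1+\eta}\Big)^pN^{1-p/q}.
\]
If $T$ is symmetric, the factor $\nu$ may be replaced by $1$.
\end{lemma}

\begin{proof}
Let $M$ and $S$ be as in \eqref{eq:many}. The set $S$ contains an index below $j_*$ with probability at most $j_*M^{-p}=d(\eta\theta)^{-p'}$. Also, $\delta(T)\le d$. By \eqref{eq:one} and \eqref{eq:many}, with probability at least $1-\rho$,
\[
\Big(\frac{1-\theta}\theta\Big)^q\le A(1+\eta)^q\,\theta^{q/(p-1)}\Big(\frac dN\Big)^{q/p}\sum_{j\in S}\Big(\frac nj\Big)^{q/p}.
\]
The sum has expectation at most $nM^{-p}/\nu=\theta^{-p'}N/\nu$. Using Markov's inequality and $p'-q-q/(p-1)=aq$, we obtain
\[
\nu(1-\rho)(1-\theta)^q\theta^{aq}\le A(1+\eta)^qd^{q/p}N^\nu .
\]
Raising both sides to the power $p/q$ gives the claim.

If $T$ is symmetric, note that $j_*\le n$, since $\rho<1\le N$. We may then bound every $T(e_j)$ by \eqref{eq:one} with $j=n$. The sum is replaced by $|S|$, which has expectation $\theta^{-p'}N$.
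\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\theta=1/2$ in \eqref{eq:many}. Since $T(0)=0$ and $2^{p'}N/n\le1/2$,
\[
\delta(T)\ge\prob{S=\emptyset}=(1-2^{p'}N/n)^n\ge\exp(-2^{p'+1}N).
\]

Next, we show that (A3) gives the hypothesis of Lemma~\ref{lem:lower} with $A=2$. This is a form of the Aoki--Rolewicz inequality \cite{kalton}, which we prove by the coding argument of \cite{campbell}. Fix a non-empty set $S$ and numbers $b_j>T(e_j)$, and let $\Sigma=\sum_{j\in S}b_j^q$. The integers $l_j=\lceil\log_2(\Sigma/b_j^q)\rceil$ satisfy $\sum_{j\in S}2^{-l_j}\le1$. By Kraft's inequality, there is a binary tree with leaf set $S$ in which leaf $j$ has depth at most $l_j$. Applying (A3) at each internal node, we get
\[
T(\one_S)\le\sum_{j\in S}2^{\gamma l_j}b_j\le(2\Sigma)^\gamma\sum_{j\in S}b_j^{q}=2^\gamma\Sigma^{1/q}.
\]
Letting $b_j\downarrow T(e_j)$ proves the hypothesis, since $2^{\gamma q}\le2$.

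Let $\delta_0=1/(4+2^{p'+2})$. If $\delta(T)>\delta_0$, then $\delta(T)\ge C^{1-p}\ge(CN)^{1-p/q}$ for $C$ large enough. Otherwise, apply Lemma~\ref{lem:lower} with $d=2\delta(T)$, $\eta=1$ and $\theta=1/2$. Then $\rho\le1/2$, and
\[
2\delta(T)\ge(4p')^{-p/q}\,2^{-p(a+2)}N^{1-p/q}.
\]
Since $a\le p'/q$, this gives $\delta(T)\ge C_1^{-p/q}N^{1-p/q}$, where $C_1\ge1$ depends only on $p$. Finally, $p/q\le p'(p/q-1)$, so the claim holds for any $C\ge C_1^{p'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
\emph{Lower bounds.} It suffices to consider sequences of $q$-coherent estimators along which $\delta(T)N^{p/q-1}$ is bounded. Then $\delta(T)\to0$, and $\delta(T)>0$ by Theorem~\ref{thm:lower}. So we may take $d=(1+o(1))\delta(T)$ in Lemma~\ref{lem:lower}, with $A=1$ and fixed $\eta,\theta\in(0,1)$. Eventually $\tau\le\theta$, and $\rho\to0$. Letting $\eta\downarrow0$ and optimizing over $\theta$ gives both lower bounds.

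\emph{Upper bounds.} We spend almost the whole accuracy on bias. We then show that an error essentially requires one very large sample, as in the single-big-jump estimates for sums \cite{nagaev}.

Let $\zeta=\beta\epsilon=(N/n)^{1/p'}$, which tends to $0$. Fix $\eta\in(0,1/2)$ and put $b=(1-2\eta)\zeta$. We first choose $B\to\infty$ and $\mu\to0$ such that
\begin{equation}
\label{eq:tuning}
\mu B+\kappa B^{1-p}=b\qquad\text{and}\qquad w=\Lambda b^{-a}.
\end{equation}
If $q=1$, then $\kappa=a=0$ and $w=\Lambda=1$, so we can take $B=1/b$ and $\mu=b^2$. If $q<1$, set
\[
r=\frac{p-1}{p-q},\qquad\theta=\frac a{1+a},\qquad
B=r^{1/(1-q)}\Big(\frac\theta b\Big)^{1/(p-1)},\qquad\mu=\frac b{p'B}.
\]
Direct calculation gives $\theta=p(1-r)=(1-q)p'r=1-qr$. The supremum defining $\kappa$ is attained at $y=r^{-1/(1-q)}$, so $\kappa=(1-r)r^{(p-1)/(1-q)}$. Thus $\kappa B^{1-p}=b/p$, which is the first identity in \eqref{eq:tuning}. Also, $(1-q)/\mu=r^{1/\gamma}(\theta/b)^{p'}$. Hence $w=qr(\theta/b)^a=(1-\theta)\theta^ab^{-a}$, which is the second.

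Take either equal weights or $\pi_i\propto(i+\eta n)^{-q/p}$. In both cases, $\max_i\pi_i\le\Omega/n$ with $\Omega=1+1/\eta$. Apply Lemma~\ref{lem:prob} with $\ell=\lfloor\sigma N\rfloor$, where $\sigma>0$ is a small constant with $18\sigma^{1/p'}\le\eta$. Eventually $1\le\ell\le N\le n\beta$, and the exceptional probability is exponentially small in $N$.

Since $18s\le\eta\zeta$ and $B\to\infty$, the left side of \eqref{eq:sandwich} is eventually at least $-\zeta$. The right side is at most $\zeta$, provided that
\begin{equation}
\label{eq:D}
\sum_{i\in I}\pi_i|X_i|^q\le D:=\Big(\frac bw\Big)^q=\Lambda^{-q}(1-2\eta)^{p'\nu}\Big(\frac Nn\Big)^\nu .
\end{equation}
Here we used \eqref{eq:tuning} and $(1+a)q=p'\nu$.

Apply \eqref{eq:order} with $\Gamma=N^{3/2}$, for which the exceptional probability is $o(N^{1-p/q})$. We have $\Gamma^{\nu/j}\le N^{3\nu/4}$ for $j\ge2$, and eventually $\Gamma^{\nu/j}\le2$ for $j>N^{1/8}$. So the samples other than the largest contribute at most
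\[
\frac\Omega n\sum_{j=2}^{2\ell}Z_j^q\le\frac{2e\,\Omega}{\nu\,n^\nu}\Big(N^{7\nu/8}+2(2\sigma N)^\nu\Big)
\]
to the sum in \eqref{eq:D}. If $\sigma$ is small enough in terms of $p,q,\eta$, this is eventually at most $\eta D$. In that case, \eqref{eq:D} can fail only if $\pi_i|X_i|^q>(1-\eta)D$ for some $i$.

Let $Q=\max_i i\,\pi_i^{p/q}$. Then
\[
\sum_{i=1}^n\prob{\pi_i|X_i|^q>(1-\eta)D}
\le\sum_{i\ge1}\prob{\frac{Q|X|^p}{((1-\eta)D)^{p/q}}>i}
\le\frac{Q}{((1-\eta)D)^{p/q}}.
\]
All these estimates are uniform over (C). Substituting for $D$, we obtain
\[
\delta(\hc)\le\frac{Q\,n^{p/q-1}}{(1-\eta)^{p/q}(1-2\eta)^{p'(p/q-1)}}\,\Lambda^pN^{1-p/q}+o(N^{1-p/q}).
\]
For equal weights, $\hc$ is symmetric and $Qn^{p/q-1}=1$. For the unequal weights, since $n\ge N\to\infty$,
\[
Q\,n^{p/q-1}\le\Big(\frac1n\sum_{i=1}^n\Big(\frac in+\eta\Big)^{-q/p}\Big)^{-p/q}
\longrightarrow\Big(\frac{\nu}{(1+\eta)^\nu-\eta^\nu}\Big)^{p/q}.
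\]
Letting $\eta\downarrow0$ gives both upper bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:merge}}
\begin{proof}
Write $\delta=\delta(T)$, and let $f(j)$ be the common value of $T(\one_S)$ over sets $S$ of size $j$. The function $f$ is non-decreasing.

Take $\theta=1/2$ in \eqref{eq:many}. Since $S$ is empty with positive probability, $\delta>0$. By Markov's inequality, $|S|\le2^{p'+1}N$ with probability at least $1/2>\delta$. As $M\le h$, there is thus an integer $J\le2^{p'+1}N$ with $f(J)\ge\epsilon(N/n)^{1/p}$. Since $\tau\le1/4$, we have $J\le n/4$.

On the other hand, \eqref{eq:one} with $\eta=1$, $d=2\delta$ and $j=n$ gives $f(1)\le2\epsilon(2\delta/n)^{1/p}$. Since $N\ge8$, we conclude that
\[
f(J)>0\qquad\text{and}\qquad f(J)\ge\delta^{-1/p}f(1).
\]
In particular, $J\ge2$. Starting from $1$, the recursion $j\mapsto j^+=\min\{J,\lceil3j/2\rceil\}$ reaches $J$ in $L\le C\log N$ steps. At one of these steps,
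\[
f(j^+)>0\qquad\text{and}\qquad f(j^+)\ge\delta^{-1/(pL)}f(j).
\]
Fix this $j$. Let $X$ and $Y$ be the indicators of two disjoint events of probability $\lambda$ each, and let $n_X,n_Y$ count the ones in $\mathbf X,\mathbf Y$. If both counts lie in $[3j/4,j]$, then $T(\mathbf X+\mathbf Y)\ge f(j^+)$ and $T(\mathbf X)+T(\mathbf Y)\le2f(j)$. This gives the two claimed inequalities.

It remains to choose $\lambda$. If $j\ge120$, take $\lambda=7j/(8n)$. By Chebyshev's inequality, both counts lie in $[3j/4,j]$ with probability at least $1-112/j\ge1/15$.

If $j<120$, take $\lambda=j/n$. Then $n_X$ is binomial with mean $j$, and so is $n_Y$ conditionally on $n_X=j$. By the usual Stirling bound, a binomial r.v.\ with integer mean $j$ equals $j$ with probability at least $(8j)^{-1/2}$. Hence $\prob{n_X=n_Y=j}\ge1/(8j)>10^{-3}$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusions}
We quantified the conflict between coherence and concentration in CVaR estimation. Coherent estimators can concentrate exponentially only when the right tail is light, and $q$-coherence moves this boundary to Weibull tails of shape $q$. Under a moment bound, the optimal error probability is polynomial with exponent $p/q-1$, and soft truncation with index-dependent weights attains the exact constant. As with the truncation levels in \cite{pjk}, the level $\mu$ of our estimator depends on the target accuracy or confidence when $q<1$. It remains open whether a single $q$-coherent estimator can be rate-optimal at all accuracies. It also remains open whether the constants of Theorem~\ref{thm:exact} change when (A2) is weakened to (A3).

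\begin{thebibliography}{99}

\bibitem{aichele}
M.~Aichele, I.~Cialenco, D.~Jelito, and M.~Pitera, \emph{Coherent estimation of risk measures}, arXiv:2510.05809 (2025).

\bibitem{artzner}
P.~Artzner, F.~Delbaen, J.-M.~Eber, and D.~Heath, \emph{Coherent measures of risk}, Mathematical Finance \textbf{9} (1999), 203--228.

\bibitem{bartl}
D.~Bartl and S.~Eckstein, \emph{Optimal nonparametric estimation of the expected shortfall risk}, arXiv:2405.00357 (2024).

\bibitem{brown}
D.~B.~Brown, \emph{Large deviations bounds for estimating conditional value-at-risk}, Operations Research Letters \textbf{35} (2007), 722--730.

\bibitem{bubeck}
S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi, \emph{Bandits with heavy tail}, IEEE Transactions on Information Theory \textbf{59} (2013), 7711--7717.

\bibitem{campbell}
L.~L.~Campbell, \emph{A coding theorem and R\'enyi's entropy}, Information and Control \textbf{8} (1965), 423--429.

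\bibitem{catoni}
O.~Catoni, \emph{Challenging the empirical mean and empirical variance: a deviation study}, Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques \textbf{48} (2012), 1148--1185.

\bibitem{cont}
R.~Cont, R.~Deguest, and G.~Scandolo, \emph{Robustness and sensitivity analysis of risk measurement procedures}, Quantitative Finance \textbf{10} (2010), 593--606.

\bibitem{devroye}
L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I.~Oliveira, \emph{Sub-Gaussian mean estimators}, Annals of Statistics \textbf{44} (2016), 2695--2725.

\bibitem{embrechts}
P.~Embrechts, H.~Liu, and R.~Wang, \emph{Quantile-based risk sharing}, Operations Research \textbf{66} (2018), 936--949.

\bibitem{huber}
M.~Huber, \emph{Improving Monte Carlo randomized approximation schemes}, arXiv:1411.4074 (2014).

\bibitem{kagrecha}
A.~Kagrecha, J.~Nair, and K.~Jagannathan, \emph{Statistically robust, risk-averse best arm identification in multi-armed bandits}, IEEE Transactions on Information Theory \textbf{68} (2022); arXiv:2008.13629.

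\bibitem{kalton}
N.~J.~Kalton, N.~T.~Peck, and J.~W.~Roberts, \emph{An F-space sampler}, Cambridge University Press, 1984.

\bibitem{kania}
T.~Kania, \emph{Coherent risk from finite models}, arXiv:2602.00784 (2026).

\bibitem{kratschmer}
V.~Kr\"atschmer, A.~Schied, and H.~Z\"ahle, \emph{Comparative and qualitative robustness for law-invariant risk measures}, Finance and Stochastics \textbf{18} (2014), 271--295.

\bibitem{mulumudi}
D.~K.~Mulumudi, P.~Manupriya, G.~Aminian, and A.~Raj, \emph{On the generalization and robustness in conditional value-at-risk}, arXiv:2602.18053 (2026).

\bibitem{nagaev}
S.~V.~Nagaev, \emph{Large deviations of sums of independent random variables}, Annals of Probability \textbf{7} (1979), 745--789.

\bibitem{pjk}
Prashanth~L.~A., K.~Jagannathan, and R.~K.~Kolla, \emph{Concentration bounds for CVaR estimation: The cases of light-tailed and heavy-tailed distributions}, arXiv:1901.00997 (2019).

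\bibitem{ramdas}
A.~Ramdas and T.~Manole, \emph{Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities}, arXiv:2304.02611 (2023).

\bibitem{rockafellar}
R.~T.~Rockafellar and S.~Uryasev, \emph{Conditional value-at-risk for general loss distributions}, Journal of Banking and Finance \textbf{26} (2002), 1443--1471.

\bibitem{vanparys}
B.~P.~G.~van Parys and B.~Zwart, \emph{Optimal estimators for heavy-tailed mean estimation via convex analysis}, arXiv:2606.27899 (2026).

\bibitem{wang}
R.~Wang, V.~Bignozzi, and A.~Tsanakas, \emph{How superadditive can a risk measure be?}, SIAM Journal on Financial Mathematics \textbf{6} (2015), 776--803.

\end{thebibliography}

\end{document}
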